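# Time Encoding of Finite-Rate-of-Innovation Signals with the Fewest Firings

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integrate-and-fire time encoding machine (IF-TEM) represents a signal by the instants at which its biased integral reaches a threshold. Existing guarantees for a $T$-periodic stream of $L$ pulses with off-grid delays use $2L+2$ firings, or $4L+2$ with the noise-robust kernel that blocks zero frequency. They also need a bias larger than the peak of the filtered signal. We sharpen these guarantees for an ideal integrator and a known pulse whose spectrum does not vanish at the retained frequencies. With the usual kernel, $2L+2$ firings suffice whenever the average firing rate exceeds the rate of innovation $2L/T$, and the bias need not dominate the signal. With the zero-free kernel, $2L+1$ firings suffice under the same rate condition if the numbers of positive and negative pulses are known, as they are for positive streams. We prove that no kernel can lower either count for streams of at most $L$ pulses, and that the rate inequality must be strict. Finally, for a flat zero-free response and $2L+1$ firings per period, the jitter sensitivity of the integrated filtered signal is bounded independently of $L$ if and only if the bias exceeds twice the peak input, among biases above that peak.

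## I. Introduction

Conventional analog-to-digital converters read signal amplitudes at instants set by a clock. A time encoding machine has no clock, and instead reports the times at which an internal state reaches a prescribed level [5]. In an IF-TEM, a bias $b$ is added to the input, and the sum is integrated and scaled by $1/\kappa$. The machine fires and resets whenever the result reaches a threshold $\delta$. Each firing has to be generated, timed and stored, so it is important to know how few are needed.

Finite-rate-of-innovation (FRI) signals are a natural setting for this question. A stream of $L$ copies of a known pulse is described by $L$ amplitudes and $L$ delays. After filtering by a suitable kernel, these parameters can be computed from a few Fourier-series coefficients (FSCs) [6], [7].

Alexandru and Dragotti [8] recover separated pulses from four firings each. Hilton et al. [9] recover $L$ Dirac impulses from $3L+1$ firings. Rudresh et al. [2] introduced a Fourier-domain method for general pulses.

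Naaman, Mulleti and Eldar [1] proved that this method succeeds with $2L+2$ firings per period $T$ when
$$\frac{b-c}{\kappa\delta}\ge\frac{2L+2}{T},\tag{1}$$
where $c$ bounds the filtered signal. Kamath et al. [3] obtained the same count. The authors of [1] also observed that blocking zero frequency improves noise robustness. For off-grid delays, however, their guarantee then needs $4L+2$ firings, with $4L+2$ replacing $2L+2$ in (1). The later algorithm and hardware prototype of [4] keep this requirement. Other work changes the encoder, using crossing or event detectors [3], [10], or modulo folding to handle large inputs [11].

Our contribution has three parts. First, we improve both recovery theorems of [1] without changing the encoder. The table summarizes the results, with $F_R$ denoting the average firing rate. None of the new conditions involves $c$.

| Kernel | Amplitudes | Firings in [1], [4] | Firings here | Condition here |
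|---|---|---|---|---|
| lowpass | any signs | $2L+2$ | $2L+2$ (optimal) | $F_R>2L/T$ |
| zero-free | positive, or known number of each sign | $4L+2$ | $2L+1$ (optimal) | $b/(\kappa\delta)>2L/T$ |
| zero-free | any signs | $4L+2$ | $4L+1$ | $b/(\kappa\delta)>4L/T$ |

Second, we prove converses that apply to every kernel with a bounded pulse response. They show that the first two counts are optimal for streams of at most $L$ pulses. They also show that none of the three rate inequalities may be replaced by equality, the third among kernels with zero-mean response. We know of no earlier converse of this generality for the IF-TEM.

Third, the support for robustness in [1], [4] is heuristic and numerical. For the flat zero-free response at $2L+1$ firings per period, we prove that $b>2c$ is the exact condition, within $b>c$, for a jitter bound on the integrated filtered signal that is independent of $L$.

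Several tools are classical. Restoring a missing zeroth moment from a Toeplitz eigenvalue goes back to Carathéodory [12] and Pisarenko [13]. Beylkin and Monzón [14] use the other eigenvalues to obtain signed weights. Interpolating partial sums of the measurements comes from [4]. One of our lower bounds is in the spirit of Mairhuber's theorem [15]. The noise analysis rests on a theorem of Chui and Zhong [16], applied along the lines of Marzo and Seip [17].

Section II sets up the problem. Section III gives the recovery guarantees and their converses. Section IV treats jitter, Section V treats nonperiodic signals, and Section VI concludes. The longer proofs are in the Appendix.

## II. Problem Formulation and Preliminaries

### A. Time Encoding Machine

Let $b,\kappa,\delta>0$. For a real bounded input $y$, put $F(t)=\int_0^t(b+y(s))\,ds$. Consecutive firings obey
$$t_{n+1}=\min\{t>t_n:\ F(t)=F(t_n)+\kappa\delta\}.\tag{2}$$
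The initial state of the integrator is unknown, so $t_1$ is arbitrary. If $|y|<b$, this is the model of [1]. Otherwise the integrator may temporarily decrease, and (2) assumes that it does not saturate. In either case,
$$\int_{t_n}^{t_{n+1}}y(s)\,ds=\kappa\delta-b(t_{n+1}-t_n).\tag{3}$$

Suppose $y$ is $T$-periodic with mean $\hat y[0]$, and define
$$F_R=\frac{b+\hat y[0]}{\kappa\delta},\qquad\text{so that}\qquad F(t+T)=F(t)+F_RT\,\kappa\delta .$$
If $F_R>0$, the machine fires indefinitely, and $F_R$ is its average rate. On $[t_n,t_{n+i}]$ we have $F\le F(t_n)+i\kappa\delta$. This interval cannot contain $t_n+T$ when $F_RT>i$, and so
$$F_R>i/T\quad\Longrightarrow\quad t_{n+i}<t_n+T\ \text{ for all }n.\tag{4}$$

### B. Problem Formulation

Consider the signal
$$x(t)=\sum_{p\in\mathbb Z}\sum_{\ell}a_\ell\,h(t-\tau_\ell-pT),$$
where $h$ is a known real pulse. We collect the unknowns in the measure $\mu=\sum_\ell a_\ell D_{\tau_\ell}$ on $\mathbb R/T\mathbb Z$, where $D_\tau$ is a unit mass at $\tau$. We use two signal classes, with $L\ge1$:

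- $\mathcal M_L$ consists of the measures with at most $L$ atoms and real amplitudes.
- $\mathcal M_{P,Q}$ consists of those with at most $P$ positive and at most $Q$ negative atoms.

The positive-amplitude model formulated in [1] lies in $\mathcal M_{L,0}$. No grid or minimum separation is assumed.

The input of the IF-TEM is
$$y(t)=(x*g)(t)=\sum_\ell a_\ell\,\phi(t-\tau_\ell),$$
where $g$ is the sampling kernel and $\phi$ is the $T$-periodization of $h*g$. We assume throughout that $\phi$ is real, measurable and bounded. Consecutive firings of $\mu$ *determine $\mu$ in a class* if no other member of the class can produce the same consecutive firings.

## III. Sampling and Perfect Recovery of FRI Signals from IF-TEM Measurements

### A. Fourier-Series Representation and Sampling Kernel

With $\omega_0=2\pi/T$, the FSCs of $y$ are $\hat y[k]=w_km_k/T$, where
$$w_k=\hat g(k\omega_0)\hat h(k\omega_0),\qquad m_k=\sum_\ell a_\ell e^{-jk\omega_0\tau_\ell}=\overline{m_{-k}} .$$

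We call the kernel *lowpass of order $K$* if $w_k\ne0$ exactly for $|k|\le K$. We call it *zero-free of order $K$* if $w_k\neq0$ exactly for $1\le|k|\le K$. Both types are realized by the compactly supported sum-of-sincs kernels of [1], [7], provided $\hat h$ is nonzero at the retained frequencies.

Any $2L$ consecutive values of $m_k$ determine $\mu$ in $\mathcal M_L$. Indeed, the difference of two candidates has at most $2L$ atoms, and the associated Vandermonde matrix has full column rank. The parameters can be computed by the annihilating filter [6].

A zero-free kernel removes $m_0$ and so splits the sequence of moments in two. This is why [1] and [4] double the order of the kernel. The next lemma restores $m_0$. Let
$$\mathbf M=[m_{r-s}]_{r,s=0}^{K},\qquad \mathbf M_0=\mathbf M-m_0\mathbf I .$$
The matrix $\mathbf M_0$ depends only on $m_1,\dots,m_K$. Eigenvalues are listed in increasing order.

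**Lemma 1.** *If $\mu\in\mathcal M_{P,Q}$ and $K=P+Q$, then*
$$m_0=-\lambda_{Q+1}(\mathbf M_0).\tag{5}$$
*Hence $m_1,\dots,m_K$ determine $\mu$ in $\mathcal M_{P,Q}$.*

*Proof.* We have $\mathbf M=\mathbf V\operatorname{diag}(a_\ell)\mathbf V^H$ with $V_{r\ell}=e^{-jr\omega_0\tau_\ell}$. Thus $\mathbf M$ has at most $Q$ negative and at most $P$ positive eigenvalues. Its size is $P+Q+1$, so $\lambda_{Q+1}(\mathbf M)=0$. This is (5). The moments $m_{-K},\dots,m_K$ then determine $\mu$. ∎

### B. Recovery Guarantees

We first show that the measurements (3) determine $y$. In [1], $2K+2$ firings must lie within a single period. Here the first and last firings may be more than a period apart.

**Theorem 1.** *Let $q$ be a real $T$-periodic trigonometric polynomial of degree at most $K$, where $K\ge1$. Let $t_1<\dots<t_N$ satisfy $t_{n+2K}<t_n+T$ for $n\le N-2K$, and suppose that $\int_{t_n}^{t_{n+1}}q=0$ for $n<N$. Then $q=0$ if $N=2K+2$, or if $N=2K+1$ and $q$ has zero mean.*

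*Proof.* See Appendix A. ∎

Combining this with (4) and Lemma 1 gives our main result.

**Theorem 2.** *Consider the IF-TEM (2), with no assumption relating $b$ to the peak of $y$.*

*(a) Let the kernel be lowpass of order $L$. If $\mu\in\mathcal M_L$ and $F_R>2L/T$, then any $2L+2$ consecutive firings determine $\mu$ in $\mathcal M_L$.*

*(b) Let the kernel be zero-free of order $L=P+Q$. If*
$$\frac{b}{\kappa\delta}>\frac{2L}{T},\tag{6}$$
*then for every $\mu\in\mathcal M_{P,Q}$, any $2L+1$ consecutive firings determine $\mu$ in $\mathcal M_{P,Q}$.*

*Proof.* In (b) we have $\hat y[0]=0$, so $F_R=b/(\kappa\delta)$. In both cases, therefore, (4) gives $t_{n+2L}<t_n+T$.

Suppose $\nu$ produces the same firings as $\mu$. By (3), the difference $q=y_\mu-y_\nu$ has zero integral between consecutive firings. Theorem 1 gives $q=0$.

In (a), the two measures thus share $m_{-L},\dots,m_L$, so they coincide. In (b), they share $m_1,\dots,m_L$, and Lemma 1 applies. ∎

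Condition (1) implies $F_R\ge(2L+2)/T$, so part (a) contains the first recovery theorem of [1]. Part (b) is implemented by the following algorithm.

**Algorithm 1.** *Input:* firings $t_1,\dots,t_{2L+1}$ and the number $Q$.

1. Find the trigonometric polynomial $Z$ of degree at most $L$ with $Z(t_n)=n\kappa\delta-bt_n$. By (3), $Z'=y$.
2. Set $m_k=2\pi jk\,\hat Z[k]/w_k$ for $1\le|k|\le L$.
3. Compute $m_0$ from (5).
4. Apply the annihilating filter to $m_{-L},\dots,m_L$.

*Output:* the amplitudes and delays.

The zero-free kernel remains useful when nothing is known about the signs.

**Corollary 1.** *Let $\mu\in\mathcal M_L$. Let the kernel be zero-free of order $K$, let $b/(\kappa\delta)>2K/T$, and observe $2K+1$ consecutive firings.*

*(i) If $K=2L$, they determine $\mu$ in $\mathcal M_L$.*

*(ii) If $K=L$, at most $L+1$ members of $\mathcal M_L$ are consistent with them.*

*(iii) If $K=L+1$, they determine $\mu$ in $\mathcal M_L$ for Lebesgue-almost every choice of the $L$ amplitudes and delays.*

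*Proof.* Part (i) follows from Theorem 2(b), since $\mathcal M_L\subset\mathcal M_{L,L}$. Part (ii) follows from $\mathcal M_L=\bigcup_{Q=0}^L\mathcal M_{L-Q,Q}$.

For (iii), a second solution $\nu$ shares $m_1,\dots,m_{L+1}$ with $\mu$. Hence $\mathbf M(\nu)=\mathbf M(\mu)-s\mathbf I$ for some $s\ne0$. This matrix has size $L+2$ and rank at most $L$. So $s$ is a multiple eigenvalue of $\mathbf M(\mu)$, and therefore of the $L\times L$ matrix $\operatorname{diag}(a_\ell)\mathbf V^H\mathbf V$.

The discriminant of the characteristic polynomial of that matrix is real-analytic in the parameters. It is nonzero when the amplitudes are distinct and $\tau_\ell=\ell T/(L+2)$, because then $\mathbf V^H\mathbf V=(L+2)\mathbf I$. Its zero set therefore has measure zero. ∎

### C. Necessity of the Conditions

The firing times depend on the signal, so rank bounds for a fixed measurement matrix do not give a converse. We use topological arguments instead.

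**Theorem 3.** *Fix any bounded $\phi$, any $b,\kappa>0$, and any $a_{\max}>0$. Each statement below holds with signals whose amplitudes are at most $a_{\max}$ in modulus and which satisfy $\|y\|_\infty<b$.*

*(a) For every $\delta$ and all $P+Q=L$, two distinct signals in $\mathcal M_{P,Q}$ share $2L$ consecutive firings.*

*(b) For every $\delta$, two distinct signals in $\mathcal M_L$ share $2L+1$ consecutive firings.*

*(c) For some $\delta$, two distinct signals in $\mathcal M_{L,0}$, both with $F_R=2L/T$, share an entire infinite firing sequence.*

*(d) If $\phi$ has zero mean and $b/(\kappa\delta)=4L/T$, two distinct signals in $\mathcal M_L$ share an entire infinite firing sequence.*

*Proof.* See Appendix B. ∎

Thus the least possible number of firings is exactly $2L+1$ for $\mathcal M_{P,Q}$ and exactly $2L+2$ for $\mathcal M_L$. Part (d) shows that the factor of two between (6) and the rate condition in Corollary 1(i) cannot be removed by choosing a different zero-mean kernel.

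### D. IF-TEM Parameter Selection

With a zero-free kernel, only the ratio $b/(\kappa\delta)$ matters for noiseless recovery. Neither parameter has to be adapted to the signal amplitude.

With a lowpass kernel and $|a_\ell|\le a_{\max}$, it suffices that
$$\frac{b-La_{\max}|w_0|/T}{\kappa\delta}>\frac{2L}{T}.$$
For Dirac pulses and a flat kernel, the term subtracted from $b$ is $2L+1$ times smaller than the peak bound $c$ in (1).

Parts (c) and (d) of Theorem 3 identify the *largest* rates at which recovery must fail. Some smaller rates succeed by using several periods. For a zero-free kernel, $t_{n+i}-t_n\in T\mathbb Z$ forces $i\kappa\delta\in bT\mathbb Z$. The proof of Theorem 2(b) only needs the firings to be distinct modulo $T$. Its conclusion therefore holds whenever $i\kappa\delta/(bT)\notin\mathbb Z$ for $1\le i\le2L$.

## IV. Noise Robustness

Any positive bias can be used for noiseless recovery, but the bias controls the sensitivity to jitter. We study the flat zero-free response: $w_k=1$ for $1\le|k|\le L$, and $w_k=0$ otherwise. For Dirac pulses this is the robust kernel of [1]. We operate at the minimal count,
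$$N=2L+1,\qquad \frac{b}{\kappa\delta}=\frac NT .$$

Consider the signals in $\mathcal M_{P,Q}$, where $P+Q=L$, that satisfy $\sum_\ell|a_\ell|\le A$. The largest peak of $y$ in this class is $c=2LA/T$. Put $\rho=c/b$ and assume $\rho<1$.

Let $Y_\mu$ be the zero-mean antiderivative of $y_\mu$. Write $\|\cdot\|$ for the root mean square over a period, and put $|\mathbf v|_N^2=\frac1N\sum_{n=1}^Nv_n^2$. Then
$$\|Y_\mu-Y_\nu\|^2=\sum_{1\le|k|\le L}\frac{|m_k(\mu)-m_k(\nu)|^2}{(2\pi k)^2}.$$
This is the squared Euclidean error in the coefficient vector that the robust method of [1] estimates.

Define $\Gamma_{P,Q}(\rho)$ to be the least constant such that
$$\|Y_\mu-Y_\nu\|\le\Gamma_{P,Q}(\rho)\;b\,|\mathbf t-\mathbf s|_N\tag{7}$$
for all $\mu,\nu$ in the class and all vectors $\mathbf t,\mathbf s$ of $N$ consecutive firings that they respectively produce.

This constant describes the best possible decoder. If the jitter is at most $\epsilon$ in the norm $|\cdot|_N$, every estimate consistent with the data has error at most $2\Gamma b\epsilon$. Conversely, the data $(\mathbf t+\mathbf s)/2$ show that no decoder has a worst-case ratio of error to jitter below $\Gamma b$.

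**Theorem 4.** *In the setting above:*

*(a) If $\rho<1/2$, then $\Gamma_{P,Q}(\rho)\le C(\rho)$ for all $P,Q$. Moreover, there is $\epsilon_0(\rho)>0$ with the following property. If the recorded times satisfy $\max_n|s_n-t_n|\le\epsilon_0(\rho)T/L$, then Step 1 of Algorithm 1 returns $Y_\mu$, up to an additive constant, with error at most $C(\rho)\,b\,|\mathbf s-\mathbf t|_N$.*

*(b) If $1/2\le\rho<1$, then $\min_{P+Q=L}\Gamma_{P,Q}(\rho)\to\infty$ as $L\to\infty$.*

*Proof.* See Appendix C. ∎

By Weyl's inequality, the error in the restored moment (5) is at most the spectral norm of the error in $\mathbf M_0$. Theorem 4 does not bound the errors in individual delays and amplitudes. As in conventional FRI sampling, those also depend on how close and how weak the pulses are.

## V. Reconstruction of Nonperiodic FRI Signals

The extra firing required by Theorem 3(b) comes from periodicity. Consider
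$$\tilde x(t)=\sum_{\ell=1}^La_\ell h(t-\tau_\ell),\qquad a_\ell\in\mathbb R,\quad\tau_\ell\in[0,T),$$
where $h$ is integrable and supported in $[-R/2,R/2]$. Put $\mathcal K=\{\pm\frac12,\pm\frac32,\dots,\pm(L-\frac12)\}$ and
$$\tilde g(t)=\frac1T\sum_{k\in\mathcal K}e^{jk\omega_0t}\quad\text{for }|t|\le T+R/2,$$
with $\tilde g=0$ elsewhere.

**Theorem 5.** *If $\hat h(k\omega_0)\neq0$ for all $k\in\mathcal K$, then any $2L+1$ consecutive firings in $[0,T]$ produced by $\tilde x*\tilde g$ determine the pulses of $\tilde x$, whatever their signs. No kernel with bounded pulse response achieves this with $2L$ firings.*

*Proof.* On $[0,T]$, the filtered signal equals $\frac1T\sum_{k\in\mathcal K}\hat h(k\omega_0)m_ke^{jk\omega_0t}$. If two signals share the firings, the difference $q$ of their filtered versions has $2L$ zeros in $(0,T)$, by (3).

The function $e^{j(L-1/2)\omega_0t}q(t)$ is a polynomial of degree at most $2L-1$ in $e^{j\omega_0t}$, so $q=0$. The two signals therefore share $m_k$ for all $k\in\mathcal K$. The Vandermonde argument of Section III-A shows that they coincide. The last claim has the same proof as Theorem 3(a). ∎

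The required firings occur, for example, when the integrator starts from zero at $t=0$, the filtered signal is bounded by $c<b$, and $(b-c)/(\kappa\delta)\ge(2L+1)/T$.

## VI. Conclusions

For periodic streams of at most $L$ pulses, the least number of IF-TEM firings that guarantees recovery is $2L+1$ when the number of pulses of each sign is known, and $2L+2$ otherwise. Both counts are attained at every average rate above the rate of innovation, with an ideal integrator and no peak constraint. For the flat zero-free response at $2L+1$ firings per period, $b=2c$ is the threshold for jitter bounds on the integrated signal that are uniform in $L$.

One case is not fully settled. For zero-mean kernels and unknown signs, we have determined the rate threshold $4L/T$. For the worst-case number of firings, we have shown only that it lies between $2L+2$ and $4L+1$.

## Appendix

### A. Proof of Theorem 1

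Let $d=\int_0^Tq$.

*Case 1: $d=0$.* The function $\int_{t_1}^tq$ is a trigonometric polynomial of degree at most $K$. It vanishes at $t_1,\dots,t_{2K+1}$, which are distinct modulo $T$. Hence $q=0$.

*Case 2: $d\ne0$ and $N=2K+2$.* Replacing $q$ by $-q$ if necessary, assume $d>0$. For each $n\le2K+1$, the function $q$ changes sign at some $z_n\in(t_n,t_{n+1})$. The points $z_1,\dots,z_{2K}$ are distinct modulo $T$, so they are all the zeros of $q$ modulo $T$.

The interval $J=(z_{2K},z_1+T)$ is thus free of zeros. It contains $[t_{2K+1},t_1+T]$, over which $q$ has integral $d>0$. Therefore $q>0$ on $J$, and $q<0$ on the next interval $J'=(z_1+T,z_2+T)$.

We also have
$$z_{2K}<z_{2K+1}<t_{2K+2}<t_2+T<z_2+T .$$
This forces $z_{2K+1}=z_1+T$, and hence $[t_{2K+2},t_2+T]\subset J'$. But the integral of $q$ over this interval is $d-\int_{t_2}^{t_{2K+2}}q=d>0$, a contradiction. ∎

### B. Proof of Theorem 3

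We work only with signals for which $\sum|a_\ell|$ is so small that the amplitude bound holds and $|y|\le b/2$. Then $F'\ge b/2$ almost everywhere, and
$$t_n=F^{-1}\big(F(t_1)+(n-1)\kappa\delta\big).$$
The integral $\int_0^t\phi(s-\tau)\,ds$ is continuous in $(t,\tau)$. Hence $t_n$ is jointly continuous in $t_1$ and $\mu$, where measures carry the topology of weak convergence. Write $E_N(\mu)=(t_2,\dots,t_N)$ for the firings that follow $t_1=0$.

We use Brouwer's invariance of domain: a continuous injection from an open subset of $\mathbb R^n$ into $\mathbb R^n$ has open image. In particular, there is no such injection into $\mathbb R^{n-1}$.

*Part (a).* Near a small signal with exactly $P$ positive and $Q$ negative atoms, the class is parametrized injectively by an open subset of $\mathbb R^{2L}$. The continuous map $E_{2L}$ takes values in $\mathbb R^{2L-1}$, so it is not injective there.

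*Part (b).* Carathéodory's theorem [12, Ch. 4] states that every $z\in\mathbb C^L$ equals $(m_1,\dots,m_L)$ for some $\mu_z\in\mathcal M_{L,0}$. This measure is unique by Lemma 1.

By (5), its total mass is continuous in $z$ and vanishes at $z=0$. The map $z\mapsto\mu_z$ is also continuous. Indeed, if $z_i\to z$, the amplitudes and delays of $\mu_{z_i}$ lie in a compact set. Every subsequential limit belongs to $\mathcal M_{L,0}$ and has moments $z$, so it equals $\mu_z$.

Consider $z\mapsto E_{2L+1}(\mu_z)\in\mathbb R^{2L}$ on a small open ball around $0$. If this map is not injective, we are done. If it is injective, its image contains a neighborhood of $E_{2L+1}(0)$. For small $\epsilon>0$, that neighborhood contains $E_{2L+1}(-\epsilon D_0)$. The negative pulse $-\epsilon D_0$ then shares $2L+1$ firings with a nonnegative signal.

*Part (c).* For $z=ae^{jL\omega_0\tau}$ with $a\ge0$, define the comb
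$$\gamma_z=a\sum_{\ell=0}^{L-1}D_{\tau+\ell T/L}.$$
It depends continuously and injectively on $z$, and its filtered signal has period $T/L$.

Fix a small $a>0$. The mean of $y$ does not depend on $\tau$, so we can choose $\delta$ such that $F_R=2L/T$ for all $|z|=a$. Then $F(t+T/L)=F(t)+2\kappa\delta$, which gives $t_{n+2}=t_n+T/L$.

With $t_1=0$, the whole sequence is therefore determined by $t_2$. This is a continuous real function on the circle $|z|=a$, so it is not injective.

*Part (d).* Let $\Delta=T/(4L)$ and $\mu=\pm\gamma_z$. Now $F(t+4\Delta)=F(t)+4\kappa\delta$. For each firing sequence $(t_n)_{n\in\mathbb Z}$, the real numbers $d_n=t_n-n\Delta$ therefore have period $4$.

The sum $d_0+d_1+d_2+d_3$ is an increasing homeomorphism of $\mathbb R$ as a function of $t_0$. Hence exactly one firing sequence has zero sum, and it depends continuously on $z$. This sequence is determined by
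$$S(\mu)=\Big(\sum_{n=0}^3j^nd_n,\ \sum_{n=0}^3(-1)^nd_n\Big)\in\mathbb C\times\mathbb R .$$

Replacing $z$ by $jz$ delays the signal by $\Delta$, and so replaces $d_n$ by $d_{n-1}$. This multiplies the two components of $S$ by $j$ and $-1$, respectively. On a small sphere $\mathbb S^3\subset\mathbb C^2$ centered at the origin, define
$$\Psi(z_1,z_2)=S(\gamma_{z_1})-S(-\gamma_{z_2}).$$
Then
$$\Psi(jz_1,jz_2)=\big(j\Psi_1(z_1,z_2),\,-\Psi_2(z_1,z_2)\big).\tag{8}$$
A zero of $\Psi$ proves the claim, because $\gamma_{z_1}\ne-\gamma_{z_2}$ on the sphere.

Suppose that $\Psi$ has no zero. As a map into $\mathbb C^2\setminus\{0\}$, it has degree $0$, because its second component is real. The map $H(z_1,z_2)=(z_1,z_2^2)$ also satisfies (8), and it has degree $2$.

The two degrees must be congruent modulo $4$, by the comparison principle for equivariant maps [18]. We recall the argument. The group $\mathbb Z_4$ acts freely on $\mathbb S^3$, and its actions on the domain and the target preserve orientation. The linear homotopy from $\Psi$ to $H$ thus defines a section of an oriented rank-four bundle over $(\mathbb S^3/\mathbb Z_4)\times[0,1]$, with no zeros on the boundary. After a small perturbation, this section has finitely many zeros, all nondegenerate. Each lifts to four zeros of equal sign, and the signed number of lifted zeros is the difference of the degrees.

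Since $2\not\equiv0\pmod4$, we have a contradiction. ∎

### C. Proof of Theorem 4

Rescale time so that $T=2\pi$. This leaves $\Gamma$ unchanged. Put $u=Y_\mu/b$, $\Theta(t)=t+u(t)$ and $\alpha_\ell=a_\ell/A$. Then
$$u'(t)=\frac\rho L\sum_\ell\alpha_\ell\sum_{k=1}^L\cos k(t-\tau_\ell),\qquad\sum_\ell|\alpha_\ell|\le1 .$$
In particular, $|u'|\le\rho$. The firings solve $\Theta(t_n)=\theta+2\pi n/N$ for some $\theta\in\mathbb R$, so they are at least $\pi/N$ apart on the circle.

For a real trigonometric polynomial $p$ of degree at most $L$, write $p(\mathbf t)=(p(t_n))_{n=1}^N$. The large sieve inequality [19] gives
$$|p(\mathbf t)|_N\le\sqrt3\,\|p\| .\tag{9}$$
Let $\sigma(\mathbf t)=\min_{\|p\|=1}|p(\mathbf t)|_N$. This is a continuous function of $\mathbf t$ with values in $(0,1]$.

For a weight $W$ on the circle, put $[W]=\sup_I\langle W\rangle_I\langle W^{-1}\rangle_I$, where $\langle\cdot\rangle_I$ is the average over an arc $I$. We use the following result, also stated in [17, Thm. 2.1].

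**Chui–Zhong theorem [16], case $L^2$.** *For each $N$, take $N$ points $e^{jt_1},\dots,e^{jt_N}$ whose mutual distances are at least $\epsilon/N$, with $\epsilon>0$ fixed. Put $r=1-1/N$ and*
$$W_N(t)=\prod_{n=1}^N|1-re^{j(t-t_n)}|^2 .$$
*For complex polynomials of degree less than $N$, the mean square over these points is comparable to the mean square over the circle, with constants independent of $N$, if and only if $\sup_N[W_N]<\infty$.*

The theorem also applies along a subsequence of values of $N$: for the remaining values take the roots of unity, which satisfy both conditions. For $N=2L+1$, multiply by $e^{-jLt}$ and separate real and imaginary parts. In view of (9), the comparability then says exactly that $\sigma(\mathbf t)$ is bounded below.

*Step 1: the weight generated by the firings.* We claim that
$$W_N(t)\asymp\prod_\ell v(t-\tau_\ell)^{\alpha_\ell},\qquad v(t)=|1-re^{jt}|^{2\rho},\tag{10}$$
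with constants depending only on $\rho$.

Fix $t$, and let $G(s)=\log|1-re^{j(t-s)}|$. The trapezoidal rule with $N$ equispaced nodes, applied to the periodic function $f=G\circ\Theta^{-1}$, gives
$$\Big|\sum_nG(t_n)-\frac N{2\pi}\int_0^{2\pi}G\,\Theta'\Big|\le\frac\pi{4N}\int_0^{2\pi}|f''|\le\frac{\pi}{4N(1-\rho)^2}\int_0^{2\pi}\big(|G''|+|G'u''|\big).$$

Both $|G'|^2$ and $|G''|$ are bounded by $|1-re^{j(t-s)}|^{-2}$, whose integral is $2\pi/(1-r^2)\le2\pi N$. Also,
$$\|u''\|\le\frac\rho L\Big(\frac12\sum_{k=1}^Lk^2\Big)^{1/2}\le\sqrt N .$$
By the Cauchy–Schwarz inequality, the quadrature error is at most $\pi^2/(1-\rho)^2$.

Next, $G(s)=-\sum_{k\ge1}r^k\cos(k(t-s))/k$. Orthogonality gives
$$\frac N{2\pi}\int_0^{2\pi}G\,\Theta'=-\frac{N\rho}{2L}\sum_\ell\alpha_\ell\sum_{k=1}^L\frac{r^k}{k}\cos k(t-\tau_\ell).$$
Replacing $N/(2L)$ by $1$ changes this expression by at most $1/2$. Extending the inner sum to infinity then changes it by at most $N/(L+1)<2$. What results is $\rho\sum_\ell\alpha_\ell\log|1-re^{j(t-\tau_\ell)}|$. Since $\log W_N(t)=2\sum_nG(t_n)$, this proves (10).

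*Step 2: the size of $[W_N]$.* On $[-\pi,\pi]$ we have $v(t)\asymp(|t|+1/N)^{2\rho}$.

Suppose $\rho<1/2$. For an arc $I$, let $\Lambda=\max_I(|t|+1/N)$, so that $\langle v\rangle_I\lesssim\Lambda^{2\rho}$. If $|I|\le\Lambda/2$, then $v\gtrsim\Lambda^{2\rho}$ on $I$. Otherwise,
$$\langle v^{-1}\rangle_I\lesssim\frac2{|I|}\int_0^{|I|/2}t^{-2\rho}\,dt\lesssim\frac{\Lambda^{-2\rho}}{1-2\rho}.$$
Thus $[v]$ is bounded independently of $N$. Hölder's inequality, (10), and the relations $[v^{-1}]=[v]\ge1$ give
$$[W_N]\lesssim[v]^{\sum_\ell|\alpha_\ell|}\le[v].$$

It follows that
$$\sigma(\mathbf t)\ge\sigma_0(\rho)>0\tag{11}$$
for all $L$, all signals in the class and all $\theta$. Indeed, for each fixed $L$ the infimum is positive by compactness. If (11) failed, we would have examples with $L\to\infty$ and $\sigma\to0$, contradicting the Chui–Zhong theorem.

Suppose instead that $\rho\ge1/2$, and take $\mu=\pm AD_0$. Then $W_N\asymp v^{\pm1}$. Averaging over the whole circle gives $[W_N]\gtrsim\log N$. The Chui–Zhong theorem, applied along subsequences, shows that $\sigma(\mathbf t)\to0$ for these signals as $L\to\infty$.

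*Step 3: proof of (a).* Let $\tilde u,\tilde\Theta,\tilde\theta,\mathbf s$ belong to a second signal in the class. The polynomial $p=u-\tilde u-\theta+\tilde\theta$ satisfies
$$p(t_n)=\tilde\Theta(s_n)-\tilde\Theta(t_n),$$
so $|p(t_n)|\le2|s_n-t_n|$. By (11),
$$\|u-\tilde u\|\le\|p\|\le\frac{2}{\sigma_0}|\mathbf s-\mathbf t|_N ,$$
and hence $\Gamma\le2/\sigma_0$.

Now let $\mathbf s$ be any recorded times with $\max_n|s_n-t_n|\le\epsilon$. Taylor's formula, (9) and $\|p^{(i)}\|\le L^i\|p\|$ give, for every $p$ of degree at most $L$,
$$|p(\mathbf s)-p(\mathbf t)|_N\le\sqrt3\,(e^{L\epsilon}-1)\|p\| .$$
Therefore $\sigma(\mathbf s)\ge\sigma_0/2$ once $L\epsilon$ is below a constant depending only on $\rho$.

The interpolant $Z$ computed from $\mathbf s$ satisfies
$$Z(s_n)/b-(u(s_n)-\theta)=\Theta(t_n)-\Theta(s_n).$$
Hence $\|Z/b-u+\theta\|\le4|\mathbf s-\mathbf t|_N/\sigma_0$. Taking $C(\rho)=4/\sigma_0$ proves (a).

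*Step 4: proof of (b).* Take a signal with exactly $P$ positive and $Q$ negative atoms and with $\sum|a_\ell|<A$. Let $\mathbf t$ be its firings, and write $\sigma=\sigma(\mathbf t)$.

Choose $p$ with $\|p\|=1$ and $|p(\mathbf t)|_N=\sigma$. Write $p=p_0+p_1$, where $p_0$ is constant and $p_1$ has zero mean. By (9), $|p_0|\le\sigma+\sqrt3\|p_1\|$. Since $1\le|p_0|+\|p_1\|$, we obtain $\|p_1\|\ge(1-\sigma)/3$.

By Lemma 1, the map from the $2L$ signal parameters to $u$ is locally injective. Its target, the space of real zero-mean trigonometric polynomials of degree at most $L$, also has dimension $2L$. By invariance of domain, $u+\epsilon p_1$ comes from a signal in the class for all small $\epsilon>0$.

That signal has firings $s_n$ solving $\Theta(s_n)+\epsilon p(s_n)=\theta+2\pi n/N$. Thus
$$s_n-t_n=-\epsilon\,\frac{p(t_n)}{\Theta'(t_n)}+o(\epsilon).$$
Substituting in (7) and letting $\epsilon\to0$ yields
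$$\Gamma_{P,Q}(\rho)\ge\frac{(1-\rho)(1-\sigma)}{3\sigma}.$$

At least one of the signals $\pm AD_0$ is a limit of signals of this kind. By continuity, the bound also holds with its value of $\sigma$. That value tends to zero by Step 2, which proves (b). ∎
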